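\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fom}{\mathtt{fom}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Lifting Specialized Convergence Rates\\ Without Convexity or Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grimmer showed that a convergence rate proved under a growth bound yields a rate for general convex problems, provided the iterates stay bounded. We prove a lifting theorem that needs neither convexity nor bounded iterates. Its input is a rate under a \L ojasiewicz inequality, the nonconvex counterpart of a growth bound. Its output is a rate for the same unmodified method on every smooth or weakly convex function that is bounded below. Both of Grimmer's lifting formulas follow up to constants, and so does a new formula giving nonconvex stationarity rates. The theorem covers randomized and stochastic methods that ignore an unused coordinate. For smooth problems it also covers all deterministic first-order methods, once the dimension exceeds a multiple of the logarithm of the iteration count. The loss in the \L ojasiewicz coefficient and the logarithmic dimension requirement are both of optimal order.
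\end{abstract}

\section{Introduction}
Most first-order methods come with a fast rate for well-conditioned objectives and a slower rate for general ones. Consider the problem
\[
\min_{x\in\RR^n}F(x),
\]
where $F$ is bounded below by a number $F_*$, not necessarily its infimum. Grimmer~\cite{G19} found that the slower rate is often a formal consequence of the faster one. Suppose a method needs $K(x_0,\epsilon,\alpha)$ iterations whenever the growth bound $F(x)\geq F(x^*)+\alpha\|x-x^*\|^p$ holds. If its iterates stay within distance $D$ of $x^*$, then $K(x_0,\epsilon,\epsilon/D^p)$ iterations suffice without the growth bound. His later paper~\cite{G21} treats convex H\"older smooth problems with constraints. There the lifted guarantee concerns a point one projected gradient step away from an iterate.

Both results concern deterministic methods, depend on $D$, and conclude global near-optimality. The first allows nonconvex $F$, but then requires a rate on nonconvex functions that merely satisfy a growth bound. Such functions can have spurious local minima, so methods like gradient descent have no such rate. Nonconvex analyses instead assume that the objective $G$, with minimum value $G_*$, satisfies a \emph{\L ojasiewicz inequality}
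\begin{equation}\label{eq:KL}
\|v\|^p\geq\alpha\,(G(z)-G_*)^{p-1}\qquad\text{whenever }G(z)>G_*\text{ and }v\in\partial G(z).
\end{equation}
For convex functions this is equivalent, up to the coefficient, to growth of order $p$ away from the solution set~\cite{BNPS}. The case $p=2$ is the Polyak--\L ojasiewicz (P\L) inequality~\cite{KNS}.

Our main result is that \emph{a rate proved under~\eqref{eq:KL} remains valid, with a smaller coefficient, when the inequality holds only at the iterates}. Nothing is assumed about how the rate was proved. The table lists three consequences, where $s$ is the gradient norm or its nonsmooth analogue defined below.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Known at the iterates & Point found & Coefficient, up to constants\\ \hline
$F\leq\inf F+\Gamma$ & $s(x_k)<\epsilon$ & $\epsilon^p/\Gamma^{p-1}$\\
$F-F_*\leq Ds$ & $F(x_k)-F_*\leq\epsilon$ & $\epsilon/D^p$\\
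$s^q\geq\alpha(F-F_*)^{q-1}$, $q>p$ & $F(x_k)-F_*\leq\epsilon$ & $\alpha^{p/q}\epsilon^{1-p/q}$
\end{tabular}
\end{center}
The last two substitutions are those of~\cite{G19,G21}. The first has no counterpart there, and its hypothesis holds for every descent method with $\Gamma=F(x_0)-\inf F$.

We keep Grimmer's strategy of building a well-conditioned function that the method cannot distinguish from $F$. The new difficulty is to remove every spurious critical point of $F$, including those that the iterates surround. Two other lines of work are related. Performance estimation studies impose the P\L{} inequality at finitely many points as a relaxation~\cite{AKZ,HL}. Theorem~\ref{thm:ext} below shows that such data extend to a globally P\L{} function after a change of constants. The lower bounds of~\cite{YFL,MKT} construct particular \L ojasiewicz functions from zero-chains, whereas our construction starts from an arbitrary objective.

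\subsection{Lifting Rates from \L ojasiewicz Inequalities}
A function $f$ is \emph{$L$-weakly convex} if $f+\frac L2\|\cdot\|^2$ is convex, and then $\partial f(x)=\partial(f+\frac L2\|\cdot\|^2)(x)-Lx$. It is \emph{$L$-smooth} if its gradient is $L$-Lipschitz, or equivalently if $f$ and $-f$ are both $L$-weakly convex. We consider two settings for $F\colon\RR^n\to\RR$, with $L>0$.
\begin{itemize}
\item[(S)] $F$ is $L$-smooth, $p\geq2$, and $s(x)=\|\nabla F(x)\|$.
\item[(W)] $F$ is $L$-weakly convex, $p\geq1$, and $s(x)=2L\|x-\hat x\|$, where
\[\hat x=\argmin_w\{F(w)+L\|w-x\|^2\}.\]
\end{itemize}
In (W), $s$ is the gradient norm of the Moreau envelope, the usual stationarity measure~\cite{DD}. The point $\hat x$ has a subgradient of norm $s(x)$.

Fix a starting point $x_0$ and a slack $\delta\in(0,1]$, and put
\[
\Delta=F(x_0)-F_*,\qquad c=(\sqrt\delta/500)^p.
\]
For $N\in\{n,n+1\}$, let $z_0\in\RR^N$ be $x_0$ or $(x_0,0)$, respectively. Let $\cG_N(\alpha)$ consist of the functions $G\colon\RR^N\to\RR$ such that
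\begin{itemize}
\item $G$ is $(1+\delta)L$-smooth in (S), or $(1+\delta)L$-weakly convex in (W);
\item $G(z_0)=F(x_0)$, and $G$ attains the minimum value $G_*=F_*$;
\item \eqref{eq:KL} holds on all of $\RR^N$ if $p\leq2$, and on $\{G\leq G(z_0)\}$ if $p>2$.
\end{itemize}
For $p>2$ we use the initial sublevel set because no nonconstant smooth function satisfies~\eqref{eq:KL} globally~\cite[Theorem 2.1]{MKT}.

Let $\fom$ be a possibly randomized method. Its iterates include every point it queries, line search trials among them. We write $x_k$ for its iterates on $F$ and $z_k$ for those on a function $G$ from the class under consideration. We use one of the first two assumptions below, together with the third.
\begin{itemize}
\item[(B1)] Suppose $G(x,0)=F(x)$ and $\partial G(x,0)=\partial F(x)\times\{0\}$ for all $x$ in a closed set $S$. Then the two runs can be coupled so that, for every $T$, if $x_0,\dots,x_T\in S$ then $z_k=(x_k,0)$ for all $k\leq T$.
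\item[(B1$'$)] The same holds without the extra coordinate: if $G=F$ and $\partial G=\partial F$ on $S$, then $x_0,\dots,x_T\in S$ implies $z_k=x_k$ for all $k\leq T$.
\item[(B2)] On every $G\in\cG_N(\alpha)$, with probability at least $1-\beta$, some $k\leq K(\Delta,\epsilon,\alpha)$ has $G(z_k)-G_*\leq\epsilon$.
\end{itemize}

\paragraph{On the Scope of the Assumptions.}
For deterministic methods, (B1$'$) is assumption (A1) of~\cite{G19}. Assumption (B1) asks that a coordinate in which all observed subgradients vanish be left alone. Gradient, subgradient, proximal point, bundle, momentum and BFGS iterations have this property. Methods that inject isotropic noise do not.

If $F$ has a stochastic oracle, we give $G$ the oracle that copies it on $S$, with a zero appended when $N=n+1$, and is exact elsewhere. Assumption (B2) then refers to this oracle, which inherits unbiasedness and pointwise bounds on the noise. The function $K$ may depend on $L,\delta,p,\beta$ and the noise level. We invoke (B2) for just one pair of accuracy and coefficient, so the method may be tuned to that pair and may know $F_*$.

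\begin{theorem}[Lifting Without Convexity or Bounded Iterates]\label{thm:main}
In setting (S) or (W), let $\fom$ satisfy (B1) and (B2) with $N=n+1$, and let $\alpha,\epsilon>0$. With probability at least $1-\beta$, some $k\leq K(\Delta,\epsilon,c\alpha)$ has
\begin{equation}\label{eq:goal}
F(x_k)-F_*\leq\epsilon\qquad\text{or}\qquad s(x_k)^p<\alpha\,(F(x_k)-F_*)^{p-1}.
\end{equation}
If $p=1$ and $F$ is $M$-Lipschitz, (B2) is needed only for $(1+\delta)M$-Lipschitz functions.
\end{theorem}
\begin{proof}
Consider the closed set
\begin{equation}\label{eq:S}
S=\{x: F(x)-F_*\geq\epsilon,\ s(x)^p\geq\alpha(F(x)-F_*)^{p-1}\}.
\end{equation}
We may assume that~\eqref{eq:goal} fails at $k=0$, so $x_0\in S$. Theorem~\ref{thm:ext}(a) provides $G\in\cG_{n+1}(c\alpha)$ that matches $F$ on $S$ as in (B1), with the stated Lipschitz constant where relevant. This function does not depend on the run. On the event that~\eqref{eq:goal} fails for all $k\leq K(\Delta,\epsilon,c\alpha)$, these iterates lie in $S$, and so $G(z_k)-G_*=F(x_k)-F_*>\epsilon$ for all such $k$. By (B2), this event has probability at most $\beta$.
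\end{proof}

For deterministic methods on smooth problems, the extra coordinate can be found inside $\RR^n$.

\begin{theorem}[Lifting in the Same Dimension]\label{thm:same}
In setting (S), let $\fom$ be deterministic and satisfy (B1$'$) and (B2) with $N=n$ and $\beta=0$. Let $\alpha,\epsilon>0$ and $K=K(\Delta,\epsilon,c\alpha)$. If $n\geq2^{23}\delta^{-2}\log(K+2)$, then~\eqref{eq:goal} holds for some $k\leq K$.
\end{theorem}
\begin{proof}
Otherwise $x_0,\dots,x_{\lfloor K\rfloor}$ lie in the set~\eqref{eq:S} and have values above $F_*+\epsilon$. Theorem~\ref{thm:ext}(b) provides $G\in\cG_n(c\alpha)$ with the same values and gradients at these points. By (B1$'$) they are also the iterates on $G$, contradicting (B2).
\end{proof}

\begin{corollary}\label{cor:three}
Assume the hypotheses of either theorem, for the lower bound, accuracy and coefficient used below. Each conclusion holds with probability at least $1-\beta$.
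\begin{enumerate}
\item[(i)] If all iterates have $F(x_k)\leq\inf F+\Gamma$, where $\Gamma>0$, take $F_*=\inf F-\Gamma$. Then $\Delta\leq2\Gamma$, and $s(x_k)<\epsilon$ for some $k\leq K\big(\Delta,\Gamma/2,c\epsilon^p/(2\Gamma)^{p-1}\big)$.
\item[(ii)] If all iterates have $F(x_k)-F_*\leq Ds(x_k)$, then $F(x_k)-F_*\leq\epsilon$ for some $k\leq K(\Delta,\epsilon,c\epsilon/D^p)$.
\item[(iii)] If all iterates have $s(x_k)^q\geq\alpha(F(x_k)-F_*)^{q-1}$, where $q>p$, then $F(x_k)-F_*\leq\epsilon$ for some $k\leq K(\Delta,\epsilon,c\alpha^{p/q}\epsilon^{1-p/q})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $\gamma=F(x_k)-F_*$. In (i), $\gamma\in[\Gamma,2\Gamma]$. Thus the first alternative of~\eqref{eq:goal}, with accuracy $\Gamma/2$, is impossible, and the second gives $s(x_k)<\epsilon$. If $\gamma>\epsilon$, then $s(x_k)^p\geq(\epsilon/D^p)\gamma^{p-1}$ in (ii), and $s(x_k)^p\geq\alpha^{p/q}\epsilon^{1-p/q}\gamma^{p-1}$ in (iii). In both cases~\eqref{eq:goal} therefore forces $\gamma\leq\epsilon$.
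\end{proof}

For convex $F$ with $F_*=F(x^*)$, the hypothesis of (ii) holds in (S) with $D=\sup_k\|x_k-x^*\|$. In (W), for $M$-Lipschitz $F$, it holds after adding $M/(2L)$ to $D$. Indeed, $F(\hat x)-F_*\leq s(x)\|x-x^*\|$ and $F(x)-F(\hat x)\leq Ms(x)/(2L)$.

\paragraph{Rates Known Only for Convex Functions.}
Assumption (B2) includes nonconvex functions, so the results above do not apply to an analysis that relies on convexity. Proposition~\ref{prop:sharp}(c) shows that this restriction is unavoidable. For convex analyses, the slack $\delta$ still improves the unconstrained Lipschitz-gradient case of~\cite{G21}. The next result certifies the method's own iterates, allows randomness, and needs the specialized rate only under global growth. Its proof uses the convex envelope of~\cite{G21}, taken over a set that does not depend on the run.

\begin{theorem}[Lifting Within the Convex Class]\label{thm:convex}
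Let $F$ be convex and $L$-smooth with minimizer $x^*$, and let $F_*=F(x^*)$. Let $\fom$ satisfy (B1$'$). Suppose (B2) holds with $\cG_n(\alpha)$ replaced by the convex $(1+\delta)L$-smooth functions with $G(x_0)=F(x_0)$, $G(x^*)=F_*$ and $G\geq F_*+\alpha\|\cdot-x^*\|^2$. Then, with probability at least $1-\beta$, some $k\leq K(\Delta,\epsilon,\delta\alpha/6)$ has
\[F(x_k)-F_*\leq\max\{\epsilon,\ \alpha\|x_k-x^*\|^2\}.\]
\end{theorem}
\begin{proof}
Normalize $L=1$, $F_*=0$, $x^*=0$, and let $S=\{y:F(y)\geq\alpha\|y\|^2\}$, which contains $0$. We may assume $x_0\in S\setminus\{0\}$, whence $\alpha\leq1/2$. Put
\[
h_y(x)=F(y)+\langle\nabla F(y),x-y\rangle+\tfrac{1+\delta}2\|x-y\|^2,\qquad G=\Big(\inf_{y\in S}h_y\Big)^{**}.
\]
The conjugate $G^*=\sup_yh_y^*$ is $(1+\delta)^{-1}$-strongly convex, so $G$ is $(1+\delta)$-smooth. Since $F\leq G\leq h_y$, the functions $F$ and $G$ agree to first order on $S$. Let $r=\|x-y\|$. Using $\|\nabla F(y)\|^2\leq2F(y)$ and $\sqrt{2F(y)}\,r\leq\frac{F(y)}{1+\delta/2}+\frac{1+\delta/2}{2}r^2$, we get
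\[
h_y(x)\geq\tfrac\delta3F(y)+\tfrac\delta4r^2\geq\tfrac{\delta\alpha}3(\|y\|^2+r^2)\geq\tfrac{\delta\alpha}6\|x\|^2.
\]
The last function is convex, so it also lies below $G$. Now couple the runs as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Limits of Rate Lifting}
We have not optimized numerical constants, and we do not treat constraints or H\"older continuous gradients. The following three features of our theorems are necessary.

\begin{proposition}\label{prop:sharp}
Fix $p\geq2$ and $\delta\in(0,1]$ in setting (S).
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:main} is false with $c=(2\sqrt\delta)^p$.
\item[(b)] Theorem~\ref{thm:same} is false if its dimension hypothesis is weakened to $n\geq\log_{10}K$.
\item[(c)] If (B2) is assumed only for convex $G$, then Theorem~\ref{thm:main} is false for every constant $c>0$, even for convex $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
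Take $L=\Delta=1$, $F_*=0$, $\epsilon=1/2$ and $\alpha=4^{-p}$. In each part we choose $F$ and a finite list of points, starting with $x_0$, at which $F=1$ and $\|\nabla F\|\geq1/4$. None of them satisfies~\eqref{eq:goal}.

The method first queries the list, with zeros appended in dimension $n+1$. If all replies match those of $F$, it repeats its last query $m$ times. In either case it then runs gradient descent from $z_0$ with stepsize $1/2$. On $G\in\cG_N(\alpha')$, each such step from a value above $1/2$ decreases $G$ by at least $(2^{1-p}\alpha')^{2/p}/4$. Suppose no $G$ in the relevant class matches the replies. Then (B2) holds at $(\epsilon,\alpha')$ with $K$ equal to the length of the list plus a constant depending on $p$ and $\alpha'$. Taking $m>K$ gives a counterexample.

For (a) and (b), let $F$ be a radial $1$-smooth function with minimum $0$ that equals $\frac{31}{32}+\frac12\|x\|^2$ for $\|x\|\leq1/4$. Let $\|x_0\|=1/4$.

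(a) Use the list $x_0,-x_0$. A matching $G$ has $\|\nabla G(0)\mp z_0\|\leq(1+\delta)/4$. Averaging the squares gives $\|\nabla G(0)\|^2\leq3\delta/16$. Since $G$ is $2$-smooth, $G(0)\in[7/8,1]$. So~\eqref{eq:KL} at $0$ forces
\[\alpha'\leq(3\delta)^{p/2}(8/7)^{p-1}\alpha<(2\sqrt\delta)^p\alpha.\]

(b) Use $x_0$ and a $\frac1{16}$-net of the sphere $\|x\|=1/4$ with at most $9^n$ points. On this sphere a matching $G$ has $\|\nabla G(x)-x\|\leq3/16$, so $\langle\nabla G(x),x\rangle>0$. Its minimum over the enclosed ball is thus attained at a critical point, whose value lies in $[5/8,1]$ by $2$-smoothness. This violates~\eqref{eq:KL}. Hence $K=10^n$ is valid for large $n$.

(c) Let $F(x)=(\tau^2x_1^2+x_2^2)/2$ on $\RR^2$ with $0<\tau\leq1$. Use the list $(b/\tau,\pm1/4)$, where $b=\sqrt{31}/4$. Averaging the two tangent planes shows that a matching convex $G$ has $G(z)\geq\frac{15}{16}+\tau b(z_1-b/\tau)$, where $z_1$ is the first coordinate. Its minimizers therefore lie at distance at least $1/(2\tau)$ from $z_0$. But~\eqref{eq:KL} bounds the length of the gradient flow from $z_0$ to a minimizer by $\int_0^1(\alpha'\gamma^{p-1})^{-1/p}d\gamma=p(\alpha')^{-1/p}$. For $\alpha'=c\alpha$ and small $\tau$, these bounds are incompatible.
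\end{proof}

Section~\ref{sec:ext} constructs the auxiliary function. Sections~\ref{sec:prox} and~\ref{sec:sgd} illustrate the lifting on two methods whose nonconvex rates are known. Section~\ref{sec:bfgs} runs the argument in reverse to transfer a failure of BFGS to P\L{} functions.

\section{Constructing the Auxiliary Function}\label{sec:ext}
\begin{theorem}[Extension]\label{thm:ext}
Let $S$ be the set~\eqref{eq:S}, and suppose $x_0\in S$.
\begin{enumerate}
\item[(a)] In (S) and in (W), some $G\in\cG_{n+1}(c\alpha)$ has $G(x,0)=F(x)$ and $\partial G(x,0)=\partial F(x)\times\{0\}$ for all $x\in S$. If $p=1$ and $F$ is $M$-Lipschitz, $G$ can be chosen $(1+\delta)M$-Lipschitz.
\item[(b)] In (S), let $x_1,\dots,x_T\in S$ and $n\geq2^{23}\delta^{-2}\log(T+2)$. Then some $G\in\cG_n(c\alpha)$ has the same values and gradients as $F$ at $x_0,\dots,x_T$.
\end{enumerate}
\end{theorem}

We add to $F$ a function that vanishes to first order on the prescribed set and has, in one fixed direction, a slope proportional to the distance from that set. Near the set, the gradient of $F$ keeps the sum from being stationary. Farther away, the added slope does so. We then cut the sum off at height $F_*$.

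Replacing $F$ by $(F-F_*)/L$ divides $s,\alpha,\epsilon,\Delta$ by $L$. We therefore assume $L=1$ and $F_*=0$ throughout this section.

\subsection{Three Lemmas}
We first record standard facts. If $f$ is $\rho$-weakly convex, the envelope $\min_w\{f(w)+\rho\|z-w\|^2\}$ is attained at a unique $w$ and has gradient $2\rho(z-w)\in\partial f(w)$. The envelope is $2\rho$-smooth: subtracting $\rho\|z\|^2$ gives a concave function, and adding it gives the convex function
\[\min_w\{f(w)+\tfrac\rho2\|w\|^2+2\rho\|z-w/2\|^2\}.\]
Consequently, in (W),
\begin{equation}\label{eq:facts}
s\text{ is $2$-Lipschitz},\qquad s(x)\leq2\|g\|\text{ for }g\in\partial F(x),\qquad s(x)^2\leq4F(x).
\end{equation}
The second claim follows from $\langle g-2(x-\hat x),x-\hat x\rangle\geq-\|x-\hat x\|^2$, and the third from $F(x)\geq F(\hat x)+\|x-\hat x\|^2$. In (S), a gradient step shows that $s(x)^2\leq2F(x)$.

For a matrix $Q\succ0$, write $\|z\|_Q^2=\langle Qz,z\rangle$. Call $f$ \emph{$Q$-smooth} if $\frac12\|\cdot\|_Q^2\pm f$ are both convex. This says that $f\circ Q^{-1/2}$ is $1$-smooth, and so $\|\nabla f(z)-\nabla f(y)\|_{Q^{-1}}\leq\|z-y\|_Q$.

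The first two lemmas use sup- and inf-convolutions in the manner of Lasry and Lions~\cite{LL}.

\begin{lemma}[Adding a Slope]\label{lem:slope}
Let $Z\subset\RR^N$ be closed and nonempty, and let $e$ be a unit vector with $|\langle e,y-y'\rangle|\leq\|y-y'\|/3$ for all $y,y'\in Z$. For every $R\in(0,\infty]$ there is a $1$-smooth function $P$ such that $P$ and $\nabla P$ vanish on $Z$ and, for all $z$,
\[
\|\nabla P(z)\|\leq R/2,\qquad\langle e,\nabla P(z)\rangle\geq\tfrac1{16}\min\{\dist(z,Z),R\}.
\]
\end{lemma}
\begin{proof}
Let $h(r)=\int_0^r\min\{\tau,R\}\,d\tau$. For a closed nonempty set $A$, define
\[
W_A(z)=\max_w\{h(\dist(w,A))-\|w-z\|^2\}.
\]
Since $0\leq h(r)\leq r^2/2$, the maximum is attained, $W_A\geq0$, and $W_A=0$ on $A$. The function $W_A+\|\cdot\|^2$ is a supremum of affine functions. Because $h(\|\cdot\|)$ is $1$-smooth, $\varphi(w)=\inf_{a\in A}\{h(\|w-a\|)-\frac12\|w\|^2\}$ is concave. Hence so is
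\[
W_A(z)-\|z\|^2=\max_w\{\varphi(w)-\tfrac12\|w-2z\|^2\}.
\]
Thus $W_A$ is $2$-smooth, with zero gradient on $A$. Maximizing over $w-z$ instead of $w$ shows that it is $R$-Lipschitz.

The convex cone $C=\{v:\langle e,v\rangle\geq\|v\|/\sqrt2\}$ contains the ball of radius $\tau/\sqrt2$ about $\tau e$, for every $\tau>0$. Let $A_\pm$ be the closure of $Z\pm C$, and let $d_\pm=\dist(\cdot,A_\pm)$. If $a\in A_-$, the ball of radius $\tau/\sqrt2$ about $a-\tau e$ lies in $A_-$. Taking $a$ nearest to $w+\tau e$ gives
\[
d_-(w+\tau e)\geq d_-(w)+\tau/\sqrt2\qquad\text{for }w\notin A_-.
\]
Let $w$ attain the maximum defining $W_{A_-}(z)$. Comparison with the candidate $z$ shows that $d_-(w)\geq d_-(z)$. By convexity of $h$,
\[
W_{A_-}(z+\tau e)-W_{A_-}(z)\geq h(d_-(w+\tau e))-h(d_-(w))\geq\frac{\tau}{\sqrt2}h'(d_-(w)),
\]
where the last inequality is trivial if $w\in A_-$. Letting $\tau\to0$, and arguing symmetrically for $A_+$, we obtain
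\[
\langle e,\nabla W_{A_-}(z)\rangle\geq\frac{\min\{d_-(z),R\}}{\sqrt2},\qquad
-\langle e,\nabla W_{A_+}(z)\rangle\geq\frac{\min\{d_+(z),R\}}{\sqrt2}.
\]

Finally, write $z=y_--v_-+r_-=y_++v_++r_+$ with $y_\pm\in Z$ and $v_\pm\in C$. Put $a=\|v_-\|+\|v_+\|$ and $b=\|r_-\|+\|r_+\|$. Then
\[
a/\sqrt2-b\leq\langle e,y_--y_+\rangle\leq(a+b)/3,
\]
so $a\leq4b$ and $2\dist(z,Z)\leq a+b\leq5b$. Taking the infimum over such representations gives $d_-(z)+d_+(z)\geq\frac25\dist(z,Z)$. Since $\frac{2}{5\cdot4\sqrt2}>\frac1{16}$, the function $P=(W_{A_-}-W_{A_+})/4$ has the required properties.
\end{proof}

\begin{lemma}[Smooth Truncation]\label{lem:cut}
Let $H$ be $\ell$-smooth and take a nonpositive value, and let $\ell'>\ell$. There is an $\ell'$-smooth $G$ with $\min G=0$ such that, at each $z$,
\begin{itemize}
\item if $\|\nabla H(z)\|^2<2\ell'H(z)$, then $G(z)=H(z)$ and $\nabla G(z)=\nabla H(z)$;
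\item otherwise $\|\nabla G(z)\|^2=2\ell'G(z)$.
\end{itemize}
\end{lemma}
\begin{proof}
Scale so that $\ell'=1$, and let $E(w)=\max_z\{H(z)-\frac12\|z-w\|^2\}$. This problem is strongly concave. Its solution is the unique $z$ with $w=z-\nabla H(z)$, and
\[
E(w)=H(z)-\tfrac12\|\nabla H(z)\|^2,\qquad\nabla E(w)=z-w=\nabla H(z).
\]
In particular $E$ takes a nonpositive value. Substituting $z=w/2+a$ gives
\[
E(w)+\tfrac14\|w\|^2=\max_a\{(H+\tfrac12\|\cdot\|^2)(w/2+a)-\|a\|^2\},
\]
which is convex. So $E_+=\max\{E,0\}$ is $\frac12$-weakly convex. Its envelope $G(z)=\min_w\{E_+(w)+\frac12\|z-w\|^2\}$ is $1$-smooth with minimum $0$, and $\nabla G(z)=z-w$ at the minimizing $w$.

If $\|\nabla H(z)\|^2<2H(z)$, then $w=z-\nabla H(z)$ has $E(w)>0$ and is stationary for this strongly convex problem. This gives the first case. Conversely, if the minimizing $w$ has $E(w)>0$, then $z=w+\nabla E(w)$, so $H(z)-\frac12\|\nabla H(z)\|^2=E(w)>0$. In the second case we therefore have $E_+(w)=0$ and $G(z)=\frac12\|\nabla G(z)\|^2$.
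\end{proof}

\begin{lemma}[Transferring the Inequality]\label{lem:transfer}
Let $v$ be a vector and $u=250\|v\|/\sqrt\delta$. Let $\gamma>0$, with $\gamma\leq\Delta$ if $p>2$. Suppose that
\begin{equation}\label{eq:compare}
s(y)\leq u\quad\text{and}\quad\gamma\leq F(y)+u^2/8\qquad\text{for some }y\in S,
\end{equation}
or that $p\geq2$ and $u^2\geq4\gamma$. Then $\|v\|^p\geq c\alpha\gamma^{p-1}$.
\end{lemma}
\begin{proof}
It suffices to show $u^p\geq\alpha(\gamma/2)^{p-1}$. If~\eqref{eq:compare} holds with $\gamma\leq2F(y)$, this follows from $s(y)^p\geq\alpha F(y)^{p-1}$. In every other case $u^2\geq4\gamma$. Since $s^2\leq4F$, all points of $S$ satisfy $\alpha F^{p/2-1}\leq2^p$. Hence $\alpha\gamma^{p/2-1}\leq2^p$: use $\gamma>F(y)$ if $p<2$ and $\gamma\leq F(x_0)$ if $p>2$, while for $p=2$ the exponent vanishes. Thus $u^p\geq2^p\gamma^{p/2}\geq\alpha\gamma^{p-1}$.
\end{proof}

\subsection{Proof of the Extension Theorem}
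Write points of $\RR^N$ as $z=(x,t)$ with $t\in\RR$, and let $e$ be the last coordinate vector. For a parameter $\theta\in(0,1]$, put $\Lambda(x,t)=(\theta x,t)$. If $P$ is $1$-smooth, then $P\circ\Lambda$ is $\Lambda^2$-smooth.

\paragraph{Part (a) in Setting (W).}
Take $\theta=\sqrt\delta$. Apply Lemma~\ref{lem:slope} to $\Lambda(S\times\{0\})$ with $R=\infty$, and set
\[
H(x,t)=F(x)+P(\theta x,t),\qquad G=\max\{H,0\}.
\]
Both functions are $(1+\delta)$-weakly convex. As $\partial_tH\geq\min\{|t|,R\}/16$, we have $H(x,t)\to-\infty$ when $t\to-\infty$, so $\min G=0$. Since $F>0$ on $S$, the values and subdifferentials of $G$ on $S\times\{0\}$ are the required ones.

Let $G(z)>0$ and $v\in\partial G(z)$. Then $v=(g,0)+\Lambda\nabla P(\Lambda z)$ for some $g\in\partial F(x)$. Choose $y\in S$ nearest to $x$, and put
\[d=\|\Lambda(z-(y,0))\|,\qquad r=\|z-(y,0)\|\leq d/\theta.\]
The last coordinate of $v$ gives $d\leq16\|v\|$. Also $\|\nabla P(\Lambda z)\|\leq d$, so $\|g\|\leq17\|v\|$. By~\eqref{eq:facts} and the $2$-weak convexity of $G$,
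\[
s(y)\leq2\|g\|+2r\leq\frac{66\|v\|}{\sqrt\delta},\qquad
G(z)\leq F(y)+\|v\|r+r^2\leq F(y)+\frac{272\|v\|^2}{\delta}.
\]
Thus~\eqref{eq:compare} holds with $\gamma=G(z)$, and $G\in\cG_{n+1}(c\alpha)$.

If $p=1$ and $F$ is $M$-Lipschitz, use $R=\theta\alpha/2$ instead. The argument is unchanged when $d\leq R$. When $d>R$, we have $\|v\|\geq R/16\geq c\alpha$ directly. Since $\alpha\leq s(x_0)\leq2M$, we have $\|\nabla P\|\leq\theta M/2$. Every subgradient of $H$ therefore has squared norm at most $(M+\delta M/2)^2+\delta M^2/4\leq(1+\delta)^2M^2$. So $H$ and $G$ are $(1+\delta)M$-Lipschitz.

\paragraph{A Common Construction for Setting (S).}
Now take
\[
\theta=\sqrt{\delta/2},\qquad\eta=2^{-17}\theta^2,\qquad Q=\diag\big((1+\theta^2)I_{N-1},\ \eta\big).
\]
Let $Z=S\times\{0\}$ in part (a), and $Z=\{x_0,\dots,x_T\}$ in part (b). Suppose we have a $Q$-smooth function $f$ with the prescribed values and gradients on $Z$, and that
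\begin{equation}\label{eq:flat}
|\langle e,y-y'\rangle|\leq\frac\theta3\|y-y'\|,\qquad|\partial_tf(y)|\leq\frac\theta{256}\|\nabla f(y)\|\qquad(y,y'\in Z).
\end{equation}
We construct $G$ from $f$, which need not be bounded below.

Since $\|\Lambda w\|\geq\theta\|w\|$, Lemma~\ref{lem:slope} applies to $\Lambda Z$ with $R=\infty$. Put $H=f+\frac12P\circ\Lambda$. It agrees with $f$ to first order on $Z$. It is $(1+3\delta/4)$-smooth, because $Q+\frac12\Lambda^2\preceq(1+\frac32\theta^2)I$. For any $z$ and any $y\in Z$, the $Q$-smoothness of $f$ gives
\[
|\partial_tf(z)-\partial_tf(y)|\leq\sqrt\eta\,\|z-y\|_Q\leq\sqrt{2\eta}\,\|z-y\|=\frac\theta{256}\|z-y\|.
\]
Therefore
\begin{equation}\label{eq:dt}
\partial_tH(z)\geq\frac\theta{32}\dist(z,Z)-\frac\theta{256}\big(\|\nabla f(y)\|+\|z-y\|\big).
\end{equation}
By~\eqref{eq:flat}, $\dist(y-\tau e,Z)\geq\tau/2$ for $\tau\geq0$. So~\eqref{eq:dt} shows that $H(y-\tau e)\to-\infty$ as $\tau\to\infty$.

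Let $G$ be given by Lemma~\ref{lem:cut} with $\ell'=1+\delta$. On $Z$ we have $\|\nabla H\|^2\leq2H<2\ell'H$, so $G$ has the prescribed values and gradients there.

It remains to check~\eqref{eq:KL} at a point $z$ with $G(z)>0$, and with $G(z)\leq\Delta$ if $p>2$. Let $v=\nabla G(z)$. If $\|v\|^2=2\ell'G(z)$, the second hypothesis of Lemma~\ref{lem:transfer} holds. Otherwise $G(z)=H(z)$ and $v=\nabla H(z)$. Choose $y\in Z$ nearest to $z$, and let $r=\|z-y\|$. As $H$ is $2$-smooth, $\|\nabla f(y)\|\leq\|v\|+2r$. Then~\eqref{eq:dt} gives $256\|v\|\geq5\theta r-\theta\|v\|$, so $r\leq52\|v\|/\theta$. It follows that
\[
\|\nabla f(y)\|\leq\frac{105\|v\|}\theta,\qquad G(z)\leq f(y)+\|v\|r+r^2\leq f(y)+\frac{2756\|v\|^2}{\theta^2}.
\]
Here $f(y)$ and $\|\nabla f(y)\|$ are the values of $F$ and $s$ at a point of $S$, and $u^2=31250\|v\|^2/\theta^2$. Hence~\eqref{eq:compare} holds, and $G\in\cG_N(c\alpha)$.

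\paragraph{Part (a) in Setting (S).}
Take $f(x,t)=F(x)$. It is $Q$-smooth, and both left-hand sides in~\eqref{eq:flat} vanish.

\paragraph{Part (b).}
Let $g_i=\nabla F(x_i)$ and $\sigma=\delta/1024$, so that $\sigma^2=\eta\theta^2/2$. For a uniformly random unit vector $e$ and a fixed $w$, the probability that $|\langle e,w\rangle|>\sigma\|w\|$ is at most $2\exp(-n\sigma^2/2)$ \cite[Lemma 2.2]{Ball}. By hypothesis this is at most $2(T+2)^{-4}$. So some unit vector $e$ has $|\langle e,w\rangle|\leq\sigma\|w\|$ for all the $(T+1)^2$ vectors
\[g_i,\qquad x_i-x_j,\qquad g_i-g_j\qquad(i<j).\]
Rotate coordinates to make $e$ the last coordinate vector.

We use the smooth interpolation theorem (\cite{Wells}; see~\cite[Theorem 3.10]{THG}). It states that finitely many triples $(x_i,f_i,g_i)$ are the points, values and gradients of a $1$-smooth function on $\RR^n$ if and only if
\begin{equation}\label{eq:wells}
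f_j-f_i-\tfrac12\langle g_i+g_j,x_j-x_i\rangle\leq\tfrac14\|x_i-x_j\|^2-\tfrac14\|g_i-g_j\|^2\quad\text{for all }i,j.
\end{equation}
By a linear change of variables, $Q$-smooth interpolation is characterized by the same inequality with the norms $\|x_i-x_j\|_Q$ and $\|g_i-g_j\|_{Q^{-1}}$. Our data, with $f_i=F(x_i)$, satisfy~\eqref{eq:wells}. The choice of $e$ gives
\begin{align*}
\|x_i-x_j\|_Q^2&\geq(1+\theta^2)(1-\sigma^2)\|x_i-x_j\|^2\geq\|x_i-x_j\|^2,\\
\|g_i-g_j\|_{Q^{-1}}^2&\leq\Big(\frac1{1+\theta^2}+\frac{\theta^2}2\Big)\|g_i-g_j\|^2\leq\|g_i-g_j\|^2.
\end{align*}
So the data have a $Q$-smooth interpolant $f$. Condition~\eqref{eq:flat} holds because $\sigma\leq\theta/256$. The common construction now gives $G$, which completes the proof of Theorem~\ref{thm:ext}.\qed

\section{Application to the Proximal Point Method}\label{sec:prox}
In setting (W), take $\delta=1$ and consider
\[x_{k+1}=\argmin_x\{F(x)+2L\|x-x_k\|^2\}.\]
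Its known nonconvex stationarity rate (see, for example,~\cite{DD}) follows from finite termination under~\eqref{eq:KL} with $p=1$.

\paragraph{Verifying (B1).}
For $2L$-weakly convex $G$ the subproblem is strongly convex, so $z_{k+1}$ is characterized by $4L(z_k-z_{k+1})\in\partial G(z_{k+1})$. If $z_k=(x_k,0)$ and $x_{k+1}\in S$, the point $(x_{k+1},0)$ satisfies this inclusion.

\paragraph{Verifying (B2) with $p=1$.}
Unless $z_{k+1}$ minimizes $G$, inequality~\eqref{eq:KL} gives $4L\|z_k-z_{k+1}\|\geq\alpha$. The objective then falls by at least $2L\|z_k-z_{k+1}\|^2\geq\alpha^2/(8L)$. Thus we may take $K(\Delta,\epsilon,\alpha)=1+8L\Delta/\alpha^2$.

The objective values are nonincreasing, so Corollary~\ref{cor:three}(i) gives the following, whether or not $F$ has a minimizer.
\begin{corollary}
If $F$ is $L$-weakly convex and bounded below, then $s(x_k)<\epsilon$ for some $k\leq1+O\big(L(F(x_0)-\inf F)/\epsilon^2\big)$.
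\end{corollary}

\section{Application to the Stochastic Gradient Method}\label{sec:sgd}
In setting (S), take $\delta=1$ and consider $x_{k+1}=x_k-\rho g_k$. Here $g_k$ is an unbiased estimate of $\nabla F(x_k)$ with variance at most $\sigma^2$, and $\rho\leq1/(2L)$.

\paragraph{Verifying (B1).}
Use the same samples in both runs. On $S\times\{0\}$ the sampled gradients of $G$ are $(g_k,0)$.

\paragraph{Verifying (B2) with $p=2$.}
We use the standard P\L{} analysis~\cite{KNS}. For $G\in\cG_{n+1}(\alpha')$ and $a_k=\mathbb E[G(z_k)-G_*]$, smoothness gives $a_{k+1}\leq(1-\rho\alpha'/2)a_k+L\rho^2\sigma^2$. Hence
\begin{equation}\label{eq:sgd}
a_k\leq e^{-\rho\alpha'k/2}\Delta+2L\rho\sigma^2/\alpha'.
\end{equation}
Lifting this bound gives the iteration count of Ghadimi and Lan~\cite{GL}, with a stationarity threshold weighted by the objective gap.

\begin{corollary}
Let $F$ be $L$-smooth with $\Gamma=F(x_0)-\inf F\in(0,\infty)$. For a suitable constant stepsize, with probability at least $3/4$, some $k\leq O(1+L\Gamma/\epsilon^2+L\Gamma\sigma^2/\epsilon^4)$ has
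\[\|\nabla F(x_k)\|^2<\epsilon^2\Big(1+\frac{F(x_k)-\inf F}\Gamma\Big).\]
\end{corollary}
\begin{proof}
Take $F_*=\inf F-\Gamma$, so that $\Delta=2\Gamma$. Let $\alpha=\epsilon^2/\Gamma$, $\alpha'=c\alpha$ and $\rho=\min\{1/(2L),\alpha'\Gamma/(32L\sigma^2)\}$. For $K=\lceil2\log(32)/(\rho\alpha')\rceil$, inequality~\eqref{eq:sgd} gives $a_K\leq\Gamma/8$. By Markov's inequality, (B2) holds with accuracy $\Gamma/2$ and $\beta=1/4$. Since $F-F_*\geq\Gamma$, Theorem~\ref{thm:main} yields the second alternative of~\eqref{eq:goal}.
\end{proof}

\section{Application to the BFGS Method}\label{sec:bfgs}
BFGS with Wolfe steps converges linearly on smooth \emph{convex} P\L{} functions~\cite[Theorem 5.2]{DJYZ}. The extension theorem shows that convexity cannot be dropped from that statement. We use the following example of Diao~\cite[Theorem 1]{Diao}. For any Wolfe constants $0<c_1<c_2<1$, there is a function $F$ on $\RR^2$, bounded below and with Lipschitz gradient, and a BFGS run with initial matrix $I$ whose steps satisfy the strong Wolfe conditions while $\|\nabla F(x_k)\|=1$ for every $k$.

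\begin{corollary}
For any $0<c_1<c_2<1$, there is a globally P\L{} function $G$ on $\RR^3$ with Lipschitz gradient, and a BFGS run with initial matrix $I$ whose steps satisfy the strong Wolfe conditions, such that $G(z_k)-\min G\geq1$ for every $k$.
\end{corollary}
\begin{proof}
For Diao's function take $p=2$, $F_*=\inf F-1$, $\epsilon=1$ and $\alpha=1/\Delta$. The values $F(x_k)$ decrease, so every $x_k$ lies in the set~\eqref{eq:S}. Let $G$ be given by Theorem~\ref{thm:ext}(a), and put $z_k=(x_k,0)$. All steps and gradients along this sequence have last coordinate zero. By induction it is a BFGS run on $G$ with the original stepsizes and with matrices $\diag(H_k,1)$, where $H_k$ are the matrices of the run on $F$. The strong Wolfe conditions involve only values and gradients at consecutive iterates, so they still hold. Finally, $G(z_k)-\min G=F(x_k)-F_*\geq1$.
\end{proof}

\end{document}
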